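\documentclass{siamltex}

\usepackage{amsmath, amssymb, amsfonts}

\newcommand\R{\mathbb R}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\rkp}{\operatorname{rank}_+}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}

\title{Tensors of nonnegative rank three and singular parameters in the general Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributions of the $k$-state general Markov model on a star tree are the probability tensors of nonnegative rank at most $k$. We give an explicit and complete semialgebraic description of these tensors for $k=3$. It holds for any number of leaves and leaf states, places no restriction on the parameters, and has degree independent of the format. Outside a few exceptional formats the description uses quadratic forms and supermodularity. Two of the exceptional formats were previously unsolved, and we treat them through triangles inscribed in a conic.

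Two partial extensions follow. For $k=4$ we describe the star tree model among distributions having at least seven leaves that are not independent of the rest. For $k=3$ we describe the model on any binary tree among \emph{tame} distributions: those whose edge flattenings have rank two or three, with every internal vertex meeting either two edges of rank three or a pendant edge of the largest rank at that vertex.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Tensors of nonnegative rank three}{Tensors of nonnegative rank three}

\section{Introduction}

In the general Markov model GM($k$), a $k$-state character evolves along a tree according to one Markov matrix per edge, and only the leaves are observed. Phylogenetic invariants describe the variety spanned by the resulting distributions. Deciding whether a point of that variety comes from stochastic parameters requires inequalities as well. Quantifier elimination shows that suitable inequalities exist, but does not say what they are.

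For two states the problem is solved. Descriptions were given by Zwiernik and Smith \cite{ZS}, Klaere and Liebscher \cite{KL}, and Allman, Rhodes, and Taylor \cite{ART}. The last of these works also treats every $k$ on binary trees, provided the parameters are nonsingular. Its authors identify the obstacle to removing that hypothesis. When $k>2$ a singular Markov matrix need not have rank one, and such matrices call for a new analysis, first on the 3-leaf tree and then on larger trees.

On a star tree, the question is to describe the tensors of nonnegative rank at most $k$. Allman, Rhodes, Sturmfels, and Zwiernik \cite{ARSZ} answered it for $k=2$, and illustrated the difficulty of $k=3$ with case studies of the formats $3\times3\times2$ and $2\times2\times2\times2$. Kubjas, Robeva, and Sturmfels \cite{KRS}, building on \cite{MSS}, then described the matrices of nonnegative rank three, and Seigal and Mont\'ufar \cite{SM} described the $2\times2\times2$ tensors of nonnegative rank three. The general geometry of nonnegative rank is studied in \cite{QCL}, and exact algorithms for it in \cite{WY}. As far as we know, no explicit description of nonnegative rank three has been given for any other format.

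\smallskip

Our main result, Theorem \ref{thm:three}, gives one for all formats. In particular it completely describes GM($3$) on the 3-leaf tree and on every star tree. As in \cite{KRS}, the description is a finite Boolean combination of sign tests on quantities computed directly from the tensor.

The proof rests on a dichotomy. After a simple reduction, a tensor of nonnegative rank three either splits canonically into smaller pieces, or has format
$$d\times d',\qquad 2\times2\times2,\qquad d\times2\times2,\qquad\text{or}\qquad 2\times2\times2\times2.$$
In the first case we adapt the quadratic forms of \cite{ART} to test the pieces. In the second case decompositions typically come in continuous families, so there is no single set of parameters to recover and test. We instead deform a decomposition to a special position that can be read from the tensor. For four binary leaves the deformation is the one in Poncelet's porism.

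The same methods give two further results, each with a restriction. Theorem \ref{thm:four} describes nonnegative rank four, the case relevant to DNA, for tensors with at least seven informative leaves. Theorem \ref{thm:tree} describes GM($3$) on an arbitrary binary tree among tame distributions. These include the distributions from positive parameters of rank at least two in which no two singular edges meet. We do not describe GM($3$) on binary trees for every pattern of ranks, nor nonnegative rank four in every format.

\smallskip

Notation and two known theorems are collected in \S\ref{sec:defs}. Splitting is developed in \S\ref{sec:split} and the exceptional formats in \S\ref{sec:exc}. The results for star trees are assembled in \S\ref{sec:star}, and binary trees are treated in \S\ref{sec:tree}.

\section{Definitions and Notations}\label{sec:defs}

\subsection{Flattenings and nonnegative rank}

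Let $P$ be a nonnegative tensor of format $d_1\times\cdots\times d_n$. We call its indices \emph{leaves}. For a set $A$ of leaves, $\Flat_A(P)$ is the matrix with rows indexed by the joint states of $A$ and columns by the joint states of the other leaves. The \emph{rank of a leaf} $j$ is the rank of $\Flat_{\{j\}}(P)$. A \emph{slice} of $P$ is obtained by fixing the state of one leaf.

A \emph{term} is a tensor $\pi\,p^1\otimes\cdots\otimes p^n$, where $\pi>0$ and each $p^j$ is a probability vector. Terms \emph{agree} at $j$ if their vectors $p^j$ are equal. A \emph{decomposition} of $P$ writes it as a sum of terms, and $\rkp P$ is the least number of terms needed. A probability tensor arises from a $k$-state hidden variable at the center of a star tree exactly when $\rkp P\le k$.

Terms are bounded entrywise by their sum. Hence decompositions of convergent tensors into at most $r$ terms have a subsequence converging to a decomposition of the limit, once zero summands are discarded. All compactness claims about decompositions below follow from this.

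For $s\in\R$ put $\bar s=(1-s,s)^T$ and $s^\perp=(-s,1-s)^T$, so that $(s^\perp)^T\,\bar t=t-s$.

\subsection{Reduced tensors}

A leaf of rank one is independent of the others, and summing it out does not change $\rkp P$. The remaining leaves are \emph{informative}. The terms of a decomposition cannot all agree at an informative leaf.

If a leaf has rank two, its slices generate a pointed two-dimensional cone, so all of them are nonnegative combinations of two extreme slices. Deleting the other slices changes neither $\rkp P$ nor the rank of any flattening. We may therefore assume that $P$ is \emph{reduced}: every leaf is informative, and every leaf of rank two has two states.

The tensor $P$ is \emph{supermodular} if the states of each leaf can be ordered so that
$$P(\mathbf i)P(\mathbf j)\le P(\mathbf i\wedge\mathbf j)P(\mathbf i\vee\mathbf j)\qquad\text{for all }\mathbf i,\mathbf j,$$
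where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We use two published results.

\begin{theorem}[{\cite[Theorem 1.1]{ARSZ}}]\label{thm:ARSZ}
A nonnegative tensor with $n\ge3$ and all $d_j\ge2$ has nonnegative rank at most $2$ if, and only if, it is supermodular and all its flattenings have rank at most $2$.
\end{theorem}

\begin{theorem}[{\cite[Corollary 1.3]{SM}}]\label{thm:SM}
A nonnegative $2\times2\times2$ tensor has nonnegative rank at most $3$ if, and only if, the two slices $S_0,S_1$ at some leaf satisfy $\det S_0\det S_1\ge0$.
\end{theorem}

\subsection{Sign tests}\label{ssec:sign}

Our criteria test the signs of quantities obtained from $P$ by arithmetic and by extracting a bounded number of real roots of polynomials of degree at most four. Choices, such as that of an invertible submatrix, amount to finite disjunctions. Each root can be removed by a univariate Sturm computation \cite[Chapter 2]{BPR}, which multiplies degrees by a constant. For example, when $c\ge0$,
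$$a+b\sqrt c\ge0\iff(a\ge0\text{ and }a^2\ge b^2c)\ \text{ or }\ (b\ge0\text{ and }a^2\le b^2c).$$
Each criterion is thus a Boolean combination of polynomial equations and inequalities in $P$. We leave the roots in place, since the statements are shorter that way.

\section{Splitting a tensor}\label{sec:split}

\subsection{Pieces and quadratic forms}

Partition the leaves into nonempty sets $A,B,C$. For each joint state $c$ of $C$, let $P_c$ be the matrix with entries $P(a,b,c)$, and put $P_+=\sum_cP_c$. Suppose that
\begin{equation}\label{eq:ranks}
\rk\Flat_A(P)=\rk\Flat_B(P)=\rk P_+=m.
\end{equation}
Choose sets $I$ of rows and $J$ of columns so that $G=P_+[I,J]$ is an invertible $m\times m$ matrix. Define
$$L=P_+[\,\cdot\,,J],\qquad R=G^{-1}P_+[I,\,\cdot\,],\qquad N_c=G^{-1}P_c[I,J].$$
By \eqref{eq:ranks}, the columns of $P_c$ lie in the column space of $L$, and its rows lie in the row space of $R$. Restricting to $I$ and $J$ then shows that $P_c=LN_cR$. Matrices like $N_c$ are familiar from the identifiability argument of Chang \cite{Chang} and from \cite{ART}.

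\begin{definition}
The tensor $P$ \emph{splits along $(A,B)$} if \eqref{eq:ranks} holds, the $N_c$ commute, and the form $Z\mapsto\tr Z^2$ is positive definite on the algebra $\cA$ that they generate.
\end{definition}

The algebra $\cA$ contains the identity $\sum_cN_c$, and is spanned by products of at most $m^2$ generators. Positive definiteness, which is tested by leading principal minors, excludes nilpotents and nonreal eigenvalues. So if $P$ splits, $\cA$ has a basis of orthogonal idempotents $E_s$ summing to the identity. The \emph{pieces} of $P$ are the tensors $P^s$ given by
$$P^s_c=LN_cE_sR.$$
They are nonzero, there are $\dim\cA$ of them, and their sum is $P$.

We say that $(A,B)$ \emph{resolves} a decomposition if its terms can be collected into groups giving
\begin{equation}\label{eq:resolved}
P=\sum_{i=1}^m\pi_i\,x_i\otimes y_i\otimes w_i,
\end{equation}
with the following properties. The $x_i,y_i,w_i$ are probability tensors on $A,B,C$. Every term of the $i$th group has normalized marginals $x_i$ on $A$ and $y_i$ on $B$. The $x_i$ are linearly independent, the $y_i$ are linearly independent, and the $w_i$ are not all equal.

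\begin{lemma}\label{lem:split}
If $(A,B)$ resolves a decomposition, then $P$ splits along $(A,B)$ into at least two pieces. These are the sums in \eqref{eq:resolved} over the classes of indices with equal $w_i$, and $\rk E_s$ is the size of the corresponding class.
\end{lemma}

\begin{proof}
Let $X,Y$ have columns $x_i,y_i$, and let $\Pi=\dg(\pi_i)$. Then $P_c=X\Pi\dg(w_i(c))Y^T$ and $P_+=X\Pi Y^T$, so \eqref{eq:ranks} holds. Writing $Y_J$ for the rows of $Y$ indexed by $J$, we find
$$L=X\Pi Y_J^T,\qquad R=Y_J^{-T}Y^T,\qquad N_c=Y_J^{-T}\dg(w_i(c))\,Y_J^T.$$
Thus $\cA$ is conjugate to the algebra of diagonal matrices that are constant on the classes. The claims follow.
\end{proof}

\smallskip

When $m=3$ the pieces can be tested without finding eigenvalues.

If $\dim\cA=2$, let $N$ be the traceless part of a nonscalar $N_c$. Its eigenvalues are $2\mu,-\mu,-\mu$, where $\mu=\tr N^3/\tr N^2$. The idempotents of rank one and two are therefore
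\begin{equation}\label{eq:idem}
E_1=\frac{N+\mu\,\mathrm{Id}}{3\mu},\qquad E_2=\mathrm{Id}-E_1,
\end{equation}
and both pieces are rational functions of $P$.

If $\dim\cA=3$, then for $Z=\sum_sz_sE_s$ we have
\begin{equation}\label{eq:form}
q_{abc}(Z):=(LN_cZ^2R)(a,b)=\sum_sP^s(a,b,c)\,z_s^2.
\end{equation}
So the pieces are nonnegative exactly when every $q_{abc}$ is positive semidefinite on $\cA$. Equivalently, all principal minors of its $3\times3$ matrix, in any basis of $\cA$, are nonnegative. Next define a tensor $\widehat P$ with entries in $\cA$ by the linear equations
\begin{equation}\label{eq:hat}
\tr\big(\widehat P(a,b,c)\,Z\big)=(LN_cZR)(a,b)\qquad\text{for all }Z\in\cA.
\end{equation}
Since $\tr E_s=1$, their solution is $\widehat P=\sum_sP^sE_s$. The pieces therefore have tensor rank one exactly when all $2\times2$ minors of the flattenings of $\widehat P$ vanish in $\cA$.

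\subsection{Decompositions that are resolved}

A set $S$ of leaves \emph{separates} a family of terms if their marginals on $S$ are linearly independent. Part (ii) of the next lemma is a known property of product tensors, for which see \cite{LP}. We include a short proof.

\begin{lemma}\label{lem:circuit}
Consider a family of $r$ terms.
\begin{romannum}
\item Every separating set contains a separating set of size at most $r-1$.
\item If the marginals on $S$ form a minimal linearly dependent family, then the $r$ terms agree at all but at most $r-2$ leaves of $S$.
\end{romannum}
\end{lemma}

\begin{proof}
Let $K(S)\subseteq\R^r$ be the space of linear relations among the normalized marginals on $S$. Then $\dim K(\emptyset)=r-1$. For a state $h$ of leaf $j$, let $D_{jh}$ be the diagonal matrix of the probabilities that the terms assign to $h$. These matrices sum over $h$ to the identity, and for $j\notin S$,
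$$K(S\cup\{j\})=\{c:D_{jh}c\in K(S)\text{ for all }h\}\subseteq K(S).$$

Add the leaves of $S$ one at a time. At most $r-1-\dim K(S)$ of them shrink $K$, and omitting the others does not change the result. This proves (i).

If adding $j$ does not shrink $K$, then $K$ is invariant under every $D_{jh}$. It remains so as more leaves are added, because diagonal matrices commute. In (ii) the final space is spanned by a vector with no zero entry. Hence each such $D_{jh}$ is scalar, and the terms agree at $j$.
\end{proof}

\smallskip

Call a reduced tensor with $n\ge3$ \emph{exceptional} if $n=3$ and at least two leaves have rank two, or if $n=4$ and all leaves have rank two.

\begin{proposition}\label{prop:resolve}
Let $P$ be reduced, with $n\ge3$.
\begin{romannum}
\item If $\rkp P=3$ and $P$ is not exceptional, then every $3$-term decomposition is resolved by a pair with $|A|,|B|\le2$.
\item If $\rkp P=4$, and either $n\ge7$ or two leaves have rank four, then every $4$-term decomposition is resolved by a pair with $|A|,|B|\le3$.
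\end{romannum}
\end{proposition}

\begin{proof}
Since every leaf is informative, two disjoint separating sets resolve a decomposition whenever some leaf lies in neither.

Consider first any three terms, and leaves at which they do not all agree. If two of the terms agree at a leaf, call that pair the \emph{type} of the leaf. By Lemma \ref{lem:circuit}(ii), two leaves separate the terms unless they have a common type. This gives the following observation.

$(*)$ \emph{Given at least four such leaves, if each type is absent from at least two of them, then there are two disjoint separating pairs.}

Indeed, if no type is repeated, any pairs will do. Otherwise, match two leaves of one type with two leaves not of that type.

For (i), two terms that differ at only one leaf could be merged, so each type is absent from at least two leaves. If $n\ge5$, apply $(*)$. If two leaves have rank three, each of them is separating. In the remaining case $n=4$ and exactly one leaf has rank three. That leaf is separating, and since the other three do not share a type, two of them form a separating pair.

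For (ii), a leaf of rank four is separating, so we may assume $n\ge7$. The four terms are linearly independent, since a relation would let us change their weights until one vanished. Each leaf partitions the terms according to agreement. If three leaves induce the same partition into two blocks, take two of them as $A$ and $B$, with the blocks as groups. The third ensures $w_1\ne w_2$. Assume from now on that there are no three such leaves.

Choose a separating set $A_0$ of size at most three. Its complement $C_0$ has at least four leaves. If $C_0$ separates, Lemma \ref{lem:circuit}(i) gives a second separating set with a leaf to spare. Otherwise take a minimal subfamily that is dependent on $C_0$, and apply Lemma \ref{lem:circuit}(ii). The subfamily cannot have four members, since all leaves are informative. It cannot have three, since at least three leaves would then induce the same partition into two blocks. So two terms agree throughout $C_0$.

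Treat these two terms as one group. The three groups have product marginals on $C_0$, and by our assumption no type occurs more than twice there. Hence $(*)$ gives disjoint pairs $A,B\subseteq C_0$, each separating the groups. The remaining leaves include $A_0$, so the $w_i$ are linearly independent.
\end{proof}

\section{The exceptional formats}\label{sec:exc}

\subsection{Bilinear sign conditions}

Let $\cF$ be a finite family of nonzero real polynomials in $t_1,\dots,t_r$. Suppose each member involves only one variable, or else has the form
$$\alpha t_it_j+\beta t_i+\gamma t_j+\delta\qquad(i\ne j).$$
We call such a family \emph{bilinear}. If $\alpha\delta=\beta\gamma$, the displayed polynomial is a product of polynomials in one variable, and we replace it by its factors. Otherwise its vanishing makes $t_j$ an invertible fractional linear function of $t_i$, and we join $i$ and $j$ by an edge labeled with this map. The result is a graph, possibly with multiple edges.

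A \emph{seed} at $i$ is a real number of one of two kinds:
\begin{remunerate}
\item a root of a member of $\cF$ that involves only $t_i$;
\item a fixed point of the composition of the maps around a cycle based at $i$, provided this composition is not the identity.
\end{remunerate}
Cycles of length two are allowed. A \emph{candidate value} for $t_j$ is the image of a seed under the maps along a path, possibly empty, ending at $j$. Paths and cycles have no repeated vertices. A \emph{candidate point} is a point whose coordinates are all candidate values. There are finitely many, and a seed of the second kind requires at most one square root.

The next lemma is a projective analog of Shostak's loop residues for linear inequalities \cite{Shostak}. Deformations of this kind are used for nested triangles in \cite{MSS,KRS}.

\begin{lemma}\label{lem:cand}
Let $\Sigma\subseteq\R^r$ be nonempty, compact, and defined by a Boolean combination of sign conditions on a bilinear family $\cF$. Then $\Sigma$ contains a candidate point.
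\end{lemma}

\begin{proof}
Choose a point of $\Sigma$ at which as many members of $\cF$ as possible vanish. Consider a connected component of the graph on $\{1,\dots,r\}$ formed by the vanishing edges. If a one-variable member vanishes at one of its vertices, or if one of its cycles has a nonidentity composition, then some coordinate in the component is a seed. All its coordinates are then candidate values.

Otherwise, increase one coordinate of the component and transport the change along a spanning tree. Since all cycles compose to the identity, every vanishing member stays zero. The point keeps its signs, and so stays in $\Sigma$, until another member vanishes or a coordinate tends to infinity. As $\Sigma$ is bounded, a new member vanishes first. As $\Sigma$ is closed, this happens at a point of $\Sigma$, contradicting our choice.
\end{proof}

\smallskip

\emph{Remark.} The lemma recovers a description for matrices of rank three, although \cite{KRS} gives a sharper one. The probability vectors in the column space form a polygon. The nonnegative rank is three exactly when some triangle in this polygon contains all normalized nonzero columns $q$. Pushing the vertices outward, we may place them on sides of the polygon. For each choice of sides, write them as affine functions $z_i(t_i)$ with $0\le t_i\le1$. Containment is decided by the signs of the determinants $\det(z_i(t_i),z_j(t_j),q)$, computed in the column space. These form a bilinear family.

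\subsection{The format $d\times2\times2$}

Suppose the first leaf has rank three. The slices $S_1,\dots,S_d$ span a hyperplane $U$ in the space of $2\times2$ matrices. Let $N$ be a nonzero matrix orthogonal to $U$. The matrices of rank one in $U$ form a conic, possibly a pair of lines. We seek a triangle with vertices on its nonnegative part that contains the slices.

Consider these conditions on $s_1,s_2,s_3,t_1,t_2,t_3\in[0,1]$.
\begin{remunerate}
\item[(C1)] $\bar s_i^{\,T}N\,\bar t_i=0$ for $i=1,2,3$.
\item[(C2)] For each $i$, the other two indices have an ordering $(j,l)$ such that the number $D_i=(s_i-s_j)(t_i-t_l)$ is nonzero and
$$D_i\,(s_j^\perp)^TS_h\,t_l^\perp\ge0\qquad\text{for }h=1,\dots,d.$$
\end{remunerate}
Together with the bounds $0\le s_i,t_i\le1$, these are sign conditions on a bilinear family.

\begin{proposition}\label{prop:d22}
Conditions (C1) and (C2) hold exactly when every $S_h$ is a nonnegative combination of the matrices $R_i=\bar s_i\bar t_i^{\,T}$. Consequently, $\rkp P=3$ if, and only if, they hold at a candidate point.
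\end{proposition}

\begin{proof}
The functional $S\mapsto(s_j^\perp)^TS\,t_l^\perp$ vanishes on $R_j$ and $R_l$, and equals $D_i$ on $R_i$. If the conditions hold, the $R_i$ are therefore a basis of $U$ in which the slices have nonnegative coordinates.

Conversely, suppose the slices are nonnegative combinations of the $R_i$. Then the $R_i$ are a basis of $U$, which gives (C1). If both orderings gave $D_i=0$, then two of the three matrices would coincide, or all $s$-values would be equal, or all $t$-values would be equal. Each possibility contradicts independence. So $D_i\ne0$ for some ordering, and (C2) expresses the nonnegativity of the coordinates.

By this equivalence the solution set is compact, and Lemma \ref{lem:cand} applies.
\end{proof}

\smallskip

\emph{Remark.} These conditions are not limits of the nonsingular ones. Take the slices
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$
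Here $U$ consists of the symmetric matrices, so the real tensor rank is three. In a $3$-term decomposition the $R_i$ would be symmetric. They would have to include multiples of the last two slices and of both diagonal matrix units, which is impossible. Normalize the tensor and pad it with zeros to format $3\times3\times3$. It then satisfies all invariants of GM($3$). It also satisfies the weak forms of the quadratic form inequalities of \cite{ART}, since all its two-leaf marginals are singular.

\subsection{The format $2\times2\times2\times2$}

The next proof uses the classical fact that the Poncelet triangles of two conics form a pencil \cite[Chapter 2]{Dolgachev}. We derive the form of it that we need.

\begin{lemma}\label{lem:poncelet}
A $2\times2\times2\times2$ tensor of nonnegative rank three has a $3$-term decomposition in which some term vanishes on some slice.
\end{lemma}

\begin{proof}
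By perturbing a decomposition and passing to a limit, we may assume that $P$ has a $3$-term decomposition in which no two terms agree at any leaf. Then $\Flat_{\{1,2\}}(P)$ has rank three. Let $\bar a_1,\bar a_2,\bar a_3$ be the vectors of the terms at the first leaf. Some invertible matrix $\Gamma$ carries them to multiples of the vectors at the second leaf.

The curve $\kappa(x)=\bar x\otimes\Gamma\bar x$ spans a three-dimensional space $U$, and $P\in U\otimes\R^2\otimes\R^2$. Composition with $\kappa$ identifies the linear functionals on $U$ with the polynomials $h(x)$ of degree at most two. Write $P(h)$ for the $2\times2$ matrix obtained by contracting $P$ with $h$, and put
$$Q(a,b)=\det P\big((x-a)(x-b)\big).$$
This is a symmetric polynomial of degree at most two in each variable. It is nonzero, because some $P(h)$ is invertible.

For distinct real $b_1,b_2,b_3$, with Lagrange polynomials $h_1,h_2,h_3$, we have
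\begin{equation}\label{eq:lagrange}
P=\sum_{i=1}^3\kappa(b_i)\otimes P(h_i).
\end{equation}
The summands have rank one exactly when $Q(b_i,b_j)=0$ for all $i\ne j$. This holds when $b_i=a_i$, where \eqref{eq:lagrange} is the given decomposition.

A symmetric polynomial of degree at most two in each variable is determined by its six values at the points $(a_i,a_j)$, $i\le j$. Those vanishing for $i\ne j$ thus form a space of dimension three. With $f(x)=\prod_i(x-a_i)$, this space contains the Bezoutians
$$\frac{f(a)g(b)-f(b)g(a)}{a-b},\qquad\deg g\le2,$$
which also form a space of dimension three. So $Q$ is the Bezoutian of $f$ and some $g\ne0$. Replacing $f$ by $f+\tau g$ does not change the Bezoutian. Hence, whenever $f+\tau g$ has three distinct real roots, they give summands of rank one in \eqref{eq:lagrange}.

Let $\Theta$ be the set of real $\tau$ for which the roots are real and distinct and the summands are nonnegative. Then $0\in\Theta$, and for $\tau\in\Theta$ the roots lie in $[0,1]$. Since $f+\tau g$ is monic and $g\neq0$, the set $\Theta$ is bounded. It is also closed: along a convergent sequence in $\Theta$ the roots converge and the summands are bounded, and two roots cannot merge because $\Flat_{\{1,2\}}(P)$ has rank three.

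At $\tau=\max\Theta$ some summand has a zero entry, since otherwise $\tau$ could be increased. A term with a zero entry vanishes on a slice.
\end{proof}

\smallskip

Now let $P$ be reduced. To each of its eight slices $S$ we attach at most one \emph{test line} $R(\lambda)$ of rank one tensors. Let $e$ be the unit vector of the state fixed in $S$, and let $e'$ be the other unit vector at that leaf.
\begin{remunerate}
\item[(a)] Suppose $S$ is a sum of two real rank one tensors whose factors are nonproportional at all three leaves. Equivalently, its hyperdeterminant is positive. The summands are unique and are found with one square root. Choose either one, $S'$, and put $R(\lambda)=S'\otimes(e+\lambda e')$.
\item[(b)] If $S$ has rank one, put $R(\lambda)=S\otimes(e+\lambda e')$.
\item[(c)] Suppose $S=u\otimes M$, with $u$ a vector at a leaf $j$ and $M$ an invertible matrix. Choose a functional $\varphi$ and a vector $u_0$ with $\varphi(u)=0$ and $\varphi(u_0)=1$. Let $Z$ be the contraction of $P$ with $\varphi$ at leaf $j$. If $Z$ has rank one, put $R(\lambda)=(u_0+\lambda u)\otimes Z$.
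\end{remunerate}
A test line \emph{succeeds} if, for some real $\lambda$, both $R(\lambda)$ and $P-R(\lambda)$ are nonnegative and $P-R(\lambda)$ satisfies the conditions of Theorem \ref{thm:ARSZ}.

The variable $\lambda$ is easily eliminated. The direction of a test line has rank one, so every flattening minor of $P-R(\lambda)$ is affine in $\lambda$. This includes the supermodularity binomials, which are $2\times2$ minors. For each ordering of the states we thus have linear equations and inequalities in one unknown. They are solvable exactly when the constant ones hold and no lower bound on $\lambda$ exceeds an upper bound.

\begin{proposition}\label{prop:2222}
A reduced nonnegative $2\times2\times2\times2$ tensor has nonnegative rank at most three if, and only if, it has nonnegative rank at most two or one of its test lines succeeds.
\end{proposition}

\begin{proof}
Sufficiency is clear. If $\rkp P=3$, Lemma \ref{lem:poncelet} gives a decomposition and a slice $S\neq0$ on which at most two terms are nonzero. It suffices to find a $3$-term decomposition with a term on the test line of $S$.

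If only one term is nonzero on $S$, it lies on line (b). Otherwise compare the two such terms at the three leaves of $S$. If they differ at all three, then (a) applies and one of them lies on the line. If they differ at exactly two, then (c) applies. In that case $\varphi$ annihilates both, so $Z$ is the contraction of the third term. Moreover $Z\ne0$, because leaf $j$ is informative. The third term therefore lies on the line.

Finally, suppose they differ at no more than one leaf of $S$. Then $S$ has rank one, and their sum can be rewritten as $S\otimes e+S''\otimes e'$, where $S''$ is nonnegative of rank at most one. The new decomposition contains the point $R(0)$ of line (b).
\end{proof}

\section{GM($3$) and GM($4$) on star trees}\label{sec:star}

We can now state the main theorem. Together with the reduction of \S\ref{sec:defs} and the matrix case, it covers every nonnegative tensor.

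\begin{theorem}\label{thm:three}
Let $P$ be a reduced nonnegative tensor with $n\ge3$ leaves. Then $\rkp P\le3$ if, and only if, one of the following holds.
\begin{remunerate}
\item $P$ is supermodular and all its flattenings have rank at most two.
\item $P$ splits with $m=\dim\cA=3$ along some $(A,B)$ with $|A|,|B|\le2$. Moreover, the forms \eqref{eq:form} are positive semidefinite, and all $2\times2$ flattening minors of the tensor $\widehat P$ of \eqref{eq:hat} vanish.
\item $P$ splits with $m=3$ and $\dim\cA=2$ along some $(A,B)$ with $|A|,|B|\le2$. Moreover, the pieces given by \eqref{eq:idem} are nonnegative, $P^1$ has rank one, and $P^2$ satisfies condition 1.
\item $P$ has format $2\times2\times2$, and $\det S_0\det S_1\ge0$ for the slices at some leaf.
\item Up to the order of the leaves, $P$ has format $d\times2\times2$ with first leaf of rank three, and (C1) and (C2) hold at a candidate point.
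\item $P$ has format $2\times2\times2\times2$, and one of its at most eight test lines succeeds.
\end{remunerate}
The resulting semialgebraic description has degree bounded independently of $n$ and of the $d_j$.
\end{theorem}

\begin{proof}
Each condition supplies a decomposition with at most three terms. Conversely, if $\rkp P\le2$, then condition 1 holds by Theorem \ref{thm:ARSZ}. Suppose $\rkp P=3$, so that every leaf has rank two or three. If $P$ is not exceptional, Proposition \ref{prop:resolve}(i) and Lemma \ref{lem:split} apply. The sets constructed in that proposition separate the three terms, so $m=3$, and condition 2 or 3 holds. If $P$ is exceptional, then Theorem \ref{thm:SM}, Proposition \ref{prop:d22}, or Proposition \ref{prop:2222} gives condition 4, 5, or 6.

Each individual sign test, including those for the reduction and for matrices, uses a bounded number of arithmetic operations on linear forms in $P$, and at most two square roots. The degree bound follows from \S\ref{ssec:sign}.
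\end{proof}

\smallskip

With three states settled, splitting also handles many tensors of nonnegative rank four.

\begin{theorem}\label{thm:four}
Let $P$ be a reduced nonnegative tensor. Suppose that $n\ge7$, or that $n\ge3$ and two leaves have rank four. Then $\rkp P\le4$ if, and only if, either $\rkp P\le3$, or $P$ splits along some $(A,B)$ with $|A|,|B|\le3$ and $m\le4$ into at least two nonnegative pieces satisfying
$$\sum_s\rkp P^s\le4.$$
This gives an explicit semialgebraic description of bounded degree among such tensors.
\end{theorem}

\begin{proof}
Sufficiency is clear. If $\rkp P=4$, then by Proposition \ref{prop:resolve}(ii) and Lemma \ref{lem:split} the pieces are the sums over the blocks of a nontrivial partition of the four terms. This proves necessity.

Since the pieces are nonzero, the displayed inequality involves only nonnegative ranks at most three. These are decided by $2\times2$ minors, Theorem \ref{thm:ARSZ}, Theorem \ref{thm:three}, and the matrix case. Each $E_s$ is a product of at most three matrices $(N_c-\theta'\,\mathrm{Id})/(\theta-\theta')$, where $\theta\ne\theta'$ are eigenvalues of $N_c$. So \S\ref{ssec:sign} applies.
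\end{proof}

\section{GM($3$) on $n$-leaf binary trees}\label{sec:tree}

Let $T$ be a binary tree with $n\ge3$ leaves and three states at every vertex, and let $P$ be a probability tensor on its leaves. The \emph{rank} $r_e$ of an edge $e$ is the rank of the flattening for the split induced by $e$. Membership in the model requires $r_e\le3$. An edge of rank one separates independent sets of leaves, and the problem then decomposes as in \cite[\S5]{ART}. We therefore assume that $r_e\in\{2,3\}$ for every edge.

\subsection{Gluing local decompositions}

For adjacent vertices $v,w$, let $V_{vw}$ be the space of tensors on the leaves beyond $w$ that is spanned by the flattening at $vw$. Then $P\in V_{vw}\otimes V_{wv}$ has full rank. Its inverse is a pairing $\langle\ ,\ \rangle$ between these spaces: contracting $P$ with the functional $\langle z,\cdot\rangle$ returns $z$.

A \emph{local decomposition} at an internal vertex $v$ with neighbors $a,b,c$ is an expression
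$$P=\sum_i\pi^v_i\,z_i^{va}\otimes z_i^{vb}\otimes z_i^{vc}$$
with at most three summands, where $\pi_i^v>0$ and each $z_i^{vw}$ is a probability tensor in $V_{vw}$.

\begin{proposition}\label{prop:glue}
$P$ arises from stochastic GM($3$) parameters on $T$ if, and only if, there are local decompositions at all internal vertices such that
\begin{equation}\label{eq:glue}
\langle z_i^{vw},z_j^{wv}\rangle\ge0\qquad\text{for every internal edge $vw$ and all }i,j.
\end{equation}
\end{proposition}

\begin{proof}
Suppose \eqref{eq:glue} holds, and root $T$ at an internal vertex. If an internal vertex $w$ has parent $v$ and children $a,b$, contracting its local decomposition with $\langle z_i^{vw},\cdot\rangle$ gives
$$z_i^{vw}=\sum_jM_{ij}\,z_j^{wa}\otimes z_j^{wb},\qquad M_{ij}=\pi_j^w\langle z_i^{vw},z_j^{wv}\rangle\ge0.$$
Summing all entries shows that the rows of $M$ sum to one. These matrices, the weights at the root, and the vectors $z_i$ on pendant edges are stochastic parameters for $P$. Unused hidden states may be added where needed.

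Conversely, suppose $P$ is in the model. Absorbing the root distribution into one edge, write $P$ as a sum over hidden states of products of entries of nonnegative $3\times3$ matrices $W_e$. The flattening at $e$ is $X^TW_eY$, where the nonnegative matrices $X,Y$ have three rows and describe the two sides of $e$.

We first arrange that $\rk W_e=r_e$. This can fail only if $r_e=2$ and $W_e$ is invertible. Then $X$ or $Y$ has rank at most two, say $X$. Its rows are nonnegative combinations of two of them, so $X=HX$ for a nonnegative $H$ of rank at most two. Replacing $W_e$ by $H^TW_e$ changes neither $P$ nor any other edge matrix. We do this at each edge where it is needed.

For $e=vw$, with $X$ on the side of $v$, let $\zeta_i^{vw}$ and $\zeta_j^{wv}$ be the rows of $W_eY$ and $W_e^TX$. Their spans contain $V_{vw}$ and $V_{wv}$ and have dimension at most $r_e$, so they equal these spaces. At each internal vertex,
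$$P=\sum_i\zeta_i^{va}\otimes\zeta_i^{vb}\otimes\zeta_i^{vc}.$$
Discarding zero summands and normalizing gives a local decomposition. Finally, factor $W_e=W'W''$ through $\R^{r_e}$. The rows of $W''Y$ and of $W'^TX$ are dual bases for the pairing. Hence $\langle\zeta_i^{vw},\zeta_j^{wv}\rangle=W_e(i,j)\ge0$.
\end{proof}

\subsection{Tame distributions}

\begin{definition}
A distribution with all $r_e\in\{2,3\}$ is \emph{tame} if every internal vertex meets either two edges of rank three, or a pendant edge whose rank is the largest among the three edges at that vertex.
\end{definition}

Subject to $r_e\in\{2,3\}$, every distribution on the 3-leaf tree is tame. So is every distribution on a caterpillar whose pendant edges have rank three, whatever the ranks along its spine.

On any binary tree, $P$ is tame if it arises from parameters with positive marginals at all vertices and matrices of rank at least two, such that no two singular edges meet. Indeed, from either end of any edge a path of nonsingular edges then leads away to a leaf. So $r_e$ equals the rank of the Markov matrix on $e$.

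For tame $P$ we now express the local decompositions by a bilinear family. The probability tensors in each two-dimensional space below form a segment. We use its endpoints as a basis, so that its points are $\bar s$ with $s\in[0,1]$. There are three kinds of vertex.

\smallskip

\emph{Two edges of rank three.} Let $A,B$ be the sets of leaves beyond these edges, and regard $P$ as a three-way tensor. Any local decomposition is resolved by $(A,B)$. By Lemma \ref{lem:split}, $P$ must split into two or three nonnegative pieces. If there are three, they form the only local decomposition, and no variables are needed.

If there are two, then $P^1$ is one summand, and $P^2=M\otimes w$ for a matrix $M$ of rank two. Write $M$ as a $2\times2$ matrix in the chosen bases of its column and row spaces. The other two summands must express $M$ as a nonnegative combination of $\bar s_1\bar t_1^{\,T}$ and $\bar s_2\bar t_2^{\,T}$. With $D=(s_1-s_2)(t_1-t_2)$, this says
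$$D\ne0,\qquad(s_1^\perp)^TMt_2^\perp=(s_2^\perp)^TMt_1^\perp=0,\qquad D\,(s_i^\perp)^TMt_i^\perp\ge0\quad(i=1,2).$$

\emph{Ranks $(3,2,2)$, with the first edge pendant.} In the chosen bases, $P$ is a $3\times2\times2$ tensor. By Proposition \ref{prop:d22}, its local decompositions are given by the solutions of (C1) and (C2). Their vectors on the edges of rank two are the $\bar s_i$ and $\bar t_i$.

\smallskip

\emph{Ranks $(2,2,2)$, with the first edge pendant.} Introduce variables $s_1<s_2$ and $t_1<t_2$. We require a local decomposition whose vectors on the second and third edges lie in the segments $[\bar s_1,\bar s_2]$ and $[\bar t_1,\bar t_2]$. In \eqref{eq:glue} we use the endpoints of these segments in place of the vectors themselves. This is sufficient by bilinearity. It is also necessary, since the endpoints can be chosen among the vectors.

Let $S_0,S_1$ be the slices at the first edge. The requirement says that $P$, written in the bases $(\bar s_1,\bar s_2)$ and $(\bar t_1,\bar t_2)$, is nonnegative and has nonnegative rank at most three. Up to a positive factor and a reordering of the states, its entries are $(-1)^{i+j}(s_i^\perp)^TS_ht_j^\perp$. Define the quadratics
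$$f(s)=\det\big(S_0^Ts^\perp,\ S_1^Ts^\perp\big),\qquad g(t)=\det\big(S_0t^\perp,\ S_1t^\perp\big).$$
By Theorem \ref{thm:SM}, the requirement holds exactly when these entries are nonnegative and
$$\det S_0\det S_1\ge0,\qquad\text{or}\quad f(s_1)f(s_2)\ge0,\qquad\text{or}\quad g(t_1)g(t_2)\ge0.$$

\smallskip

The \emph{system of $P$} consists of these local conditions, the bounds $0\le s_i,t_i\le1$, and the inequalities \eqref{eq:glue}. Every vector appearing in \eqref{eq:glue} is constant or is an affine function of a single variable. The system therefore consists of sign conditions on a bilinear family.

\begin{theorem}\label{thm:tree}
Let $P$ be a tame probability distribution on a binary tree $T$ with $n\ge3$ leaves. Then $P$ arises from stochastic GM($3$) parameters on $T$ if, and only if,
\begin{romannum}
\item at each vertex meeting two edges of rank three, $P$ splits into nonnegative pieces along the sets of leaves beyond two such edges, and
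\item the system of $P$ holds at one of its candidate points.
\end{romannum}
This describes the tame part of the model by polynomials of degree $O(n)$.
\end{theorem}

\begin{proof}
In (i) there are at least two pieces, since a single piece would force the third edge to have rank one. By Proposition \ref{prop:glue} and the discussion above, $P$ is in the model exactly when (i) holds and the system has a solution.

Each local solution set is compact. Indeed, it records the existence of a decomposition with prescribed vectors or with vectors in prescribed segments, and the ranks of $P$ exclude degenerate limits. The inequalities \eqref{eq:glue} are closed. So Lemma \ref{lem:cand} shows that solvability is equivalent to (ii).

For the degree bound, note that the bases and pairings are rational functions of $P$ of bounded degree, computed from submatrices of flattenings. By \eqref{eq:idem}, so are the coefficients of all members of the family that involve two variables. Irrational coefficients occur only at vertices with three pieces, where each vector depends on one root of a cubic.

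There are at most $6(n-2)$ variables, so compositions along paths and cycles have coefficients of degree $O(n)$. Each candidate value is thus a rational function of degree $O(n)$ in $P$ and in one root of a polynomial of degree at most three, whose coefficients also have degree $O(n)$. Each sign test involves a bounded number of such roots, and \S\ref{ssec:sign} completes the proof.
\end{proof}

\smallskip

\emph{Remark.} Proposition \ref{prop:glue} does not assume tameness. The hypothesis is used only to keep the system bilinear. On the 4-leaf tree with pendant ranks two and internal rank three, for example, the pairings in \eqref{eq:glue} involve four unknowns, and Lemma \ref{lem:cand} no longer applies. An explicit description for such patterns of ranks is not obtained here.

\end{document}
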